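\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathcal{A}}
\title{Optimal Weights for Excluding Instrumental Variables\\ in Covariate Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propensity score adapted covariate selection (PACS) runs an inverse probability weighted adaptive lasso in each treatment arm. The weights force the coefficients of instrumental variables to zero even if the outcome model is wrong, but they become very unstable when the instruments are strong. We ask which other weights have this property, and which of them is best. We show that a weight has it, robustly to the covariate distribution, if and only if weight times propensity score factorizes over the covariates. Overlap, trimmed and truncated weights all fail. For a logistic propensity score and independent covariates we find the weight with the largest effective sample size, and it is bounded. If the log-odds have large variance $\sigma^2$, spread over many weak predictors, the smallest possible variance inflation is asymptotic to $4\cdot3^{-3/4}e^{\sigma^2/16}$, against $e^{\sigma^2/2}$ for inverse probability weights. The simple weight $p^{-3/4}(1-p)^{-1/4}$ attains this order. Finally, our bounded weights select covariates consistently for $\sigma=o(n^{1/6})$, whereas PACS can select every covariate already at $\sigma=\log n$.
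\end{abstract}

\section{Introduction}

\noindent A propensity score model should contain the confounders and the outcome predictors. It should not contain instrumental variables, which push the scores towards $0$ and $1$ and inflate the variance of weighting estimators (Brookhart et al., 2006)\cite{Brookhart}. Shortreed and Ertefaie (2017)\cite{SE} remove instruments with the help of a linear outcome model, and Tang et al.\ (2023)\cite{Tang} screen with a nonparametric measure of dependence. Zhou and Jia (2021)\cite{ZJ} observed that a linear regression suffices even when it is misspecified, provided that it is weighted by inverse propensity scores. Conditioning on treatment makes instruments and confounders dependent, and the weights undo this dependence. Their procedure is called PACS.

PACS divides by the full propensity score, instruments included. Its selection step therefore suffers the variance inflation that selection is meant to remove. Is this necessary? Selection needs the zeros of a regression to be in the right places, but it does not need to recover the original population. This leaves two questions:
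\begin{itemize}
\item Which weights make a misspecified linear regression ignore the instruments?
\item Which of these weights has the smallest variance, and how small is it?
\end{itemize}

Sufficient conditions are known for the first question. The closest result after \cite{ZJ} is that of Xu et al.\ (2022)\cite{Xu}: weights that make all covariates independent give irrelevant covariates zero coefficients. It is also known that selection on a collider preserves independence exactly when the selection probability is multiplicative; see Shahar and Shahar (2017)\cite{Shahar}. These facts do not give a converse, because zero coefficients require only a linear conditional mean, not independence. That linearity condition is familiar from Li and Duan (1989)\cite{LD}, and Cook and Nachtsheim (1994)\cite{CN} proposed reweighting to achieve it.

As for the second question, the small effective sample size of independence weights is a recognized difficulty, which Yu et al.\ (2025)\cite{Yu} address by averaging weights. Hu et al.\ (2021)\cite{Hu} tune the scale of a Gaussian target for the same reason. Crump et al.\ (2009)\cite{Crump} and Li et al.\ (2018)\cite{LMZ} choose the target population to minimize variance, but their trimmed and overlap weights turn out not to exclude instruments. To our knowledge, neither the class of valid weights nor its optimum has been determined.

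We answer both questions, and we show that the answer extends consistent selection to instruments far too strong for PACS. Section 2 gives the setting and Section 3 the results. Section 4 evaluates the gain in the simulation designs of \cite{ZJ}. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

\section{Weighted Regression for Covariate Selection}

\subsection{Causal Model}

\noindent We observe $n$ independent copies of $(\X,D,Y)$, where $\X\in\mathbb R^d$ with $d\ge2$, the treatment $D$ is binary, and $Y=DY^T+(1-D)Y^C$. Write $\psi(t)=1/(1+e^{-t})$. The unknown set $\A$ indexes the confounders and outcome predictors. Its complement $\A^c$ indexes the instruments and spurious covariates.

\begin{assumption}
$(Y^T,Y^C)\perp D\mid\X$, and $p(\X)=\mathrm P(D=1\mid\X)=\psi(L)$ with $L=\alpha_0+\alpha^\top\X$.
\end{assumption}

\begin{assumption}
$\X_\A\perp\X_{\A^c}$, and $\E[Y^T\mid\X]$ and $\E[Y^C\mid\X]$ are functions of $\X_\A$ only.
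\end{assumption}

\begin{remark}
Assumption 2 is the form of the exclusion restriction implied by the causal graph in \cite{ZJ}. It allows arbitrary dependence inside each block and arbitrary outcome functions. We mostly discuss the treated arm and write $m(\X)=\E[Y^T\mid\X]$. For the control arm, replace $(D,p,\alpha_0,\alpha)$ by $(1-D,1-p,-\alpha_0,-\alpha)$.
\end{remark}

\subsection{Weighted Variable Selection}

\noindent Given a weight $w\ge0$, define weighted least squares and the adaptive lasso of Zou (2006)\cite{Zou} by
\begin{align}
(\tilde\eta,\tilde\beta)&=\argmin_{\eta,\beta}\sum_{i=1}^n D_iw(\X_i)(Y_i-\eta-\beta^\top\X_i)^2,\label{wls}\\
(\hat\eta,\hat\beta)&=\argmin_{\eta,\beta}\sum_{i=1}^n D_iw(\X_i)(Y_i-\eta-\beta^\top\X_i)^2+\lambda_n\sum_{j=1}^d|\tilde\beta_j|^{-\gamma}|\beta_j|.\label{lasso}
\end{align}
PACS takes $w=1/\hat p$, where $\hat p$ is the logistic maximum likelihood fit. It keeps the covariates that have nonzero coefficients in both arms.

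Put $h=wp$, and let $Q$ be the law with density $h/\E h$ relative to the law of $\X$. Provided the moments exist and the covariance is invertible, $\tilde\beta$ converges to the least false parameter
\[
\beta(w)=\Cov_Q(\X,\X)^{-1}\Cov_Q(\X,m(\X)).
\]
We measure the cost of a weight by its variance inflation
\[
V(w)=\frac{\E[Dw^2]}{(\E[Dw])^2}=\frac{\E[h^2(1+e^{-L})]}{(\E h)^2}.
\]
Thus $n/V(w)$ is the effective sample size of Kish (1965)\cite{Kish}. This quantity also has a direct meaning for selection. Suppose $m$ is linear with unit noise variance, and $X_j$ is a standardized spurious covariate, independent of the others and absent from $w$. Then $V(w)$ is the sandwich variance of $\sqrt n\tilde\beta_j$.

\section{Covariate Selection with Product Weights}

\subsection{Step 1: Find the Weights That Exclude Instruments}

\noindent We call $w$ a \emph{product weight} if
\[
w(x)=\frac{h_1(x_1)\cdots h_d(x_d)}{p(x)},\qquad h_j\ge0.
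\]
Such a weight needs no knowledge of $\A$ or of the covariate law. We show that a very mild robustness requirement rules out every other weight.

Let $P$ be a law with independent, absolutely continuous coordinates, and suppose that $0<\E_P[h(1+\|\X\|^2)]<\infty$. Let $P_{j,c,\epsilon}$ have density proportional to $1+\epsilon\mathbf 1\{x_j>c\}$ relative to $P$. We say that $w$ \emph{excludes instruments near $P$} if there is $\epsilon_0>0$ with the following property. For all $j$, $c$ and $\epsilon\in[0,\epsilon_0)$, we have $\beta_j(w)=0$ whenever $\X\sim P_{j,c,\epsilon}$ and $m$ is a bounded function not depending on $x_j$. The covariates are independent in all of these models.

\begin{theorem}
Let Assumption 1 hold.
\begin{itemize}
\item[1.] A product weight gives $\beta_{\A^c}(w)=0$ in every model that satisfies Assumption 2 and in which $\beta(w)$ is defined.
\item[2.] Conversely, a weight that excludes instruments near $P$ equals a product weight $P$-almost everywhere.
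\item[3.] Suppose also that $P$ has a positive density, that at least two slopes $\alpha_j$ are nonzero, and that $w$ is a locally bounded function of $p\in(0,1)$. Then $w$ excludes instruments near $P$ if and only if it is, almost everywhere, a positive multiple of
\[
w_\theta=p^{\theta-1}(1-p)^{-\theta}=e^{\theta L}/p\qquad\text{for some }\theta\in\mathbb R.
\]
\end{itemize}
\end{theorem}

\begin{remark}
PACS is the case $\theta=0$. The usual remedies for extreme weights are all outside this family: no weighting, overlap weights $1-p$, matching weights, trimming, truncation, and the flattened weights $p^{-s}$, $0<s<1$, of Shimodaira (2000)\cite{Shim}. Each gives some irrelevant covariate a nonzero limiting coefficient under laws arbitrarily close to $P$.
\end{remark}

\subsection{Step 2: Minimize the Variance Inflation}

\noindent Order the covariates so that the nonzero slopes are $\alpha_1,\dots,\alpha_k$, with $k\ge1$. Let $V^*$ be the infimum of $V$ over product weights with $0<\E h<\infty$. Define
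\[
M_j(b)=\E\,\psi(\alpha_jX_j+b),\qquad H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta),
\]
\[
\Gamma(\theta)=-\theta\alpha_0-(k-1)H(\theta)+\sum_{j=1}^k\inf_{b\in\mathbb R}\{\theta b-\log M_j(b)\}.
\]

\begin{theorem}
Let Assumption 1 hold and let the covariates be independent.
\begin{itemize}
\item[1.] The infimum $V^*$ is attained. Every minimizer is almost surely a multiple of
\begin{equation}\label{opt}
w(x)=\frac{\prod_{j\le k}\psi(\alpha_jx_j+b_j)}{\psi(\alpha_0+\alpha^\top x)},
\end{equation}
where, for some $\theta\in(0,1)$,
\begin{equation}\label{sys}
M_j'(b_j)=\theta M_j(b_j)\quad(j\le k),\qquad \sum_{j\le k}b_j=\alpha_0+(k-1)\log\frac{1-\theta}{\theta}.
\end{equation}
Moreover, $V^*=(1-\theta)^{k-1}/\prod_{j\le k}M_j(b_j)$.
\item[2.] For every $\theta\in(0,1)$ we have $\log V^*\ge\Gamma(\theta)$.
\item[3.] If $X_1,\dots,X_k$ have log-concave densities, then \eqref{sys} has exactly one solution, and $\log V^*=\max_\theta\Gamma(\theta)$.
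\end{itemize}
\end{theorem}

\begin{remark}
The optimal weight makes the treated units look as if they had passed $k$ separate logistic screens, one for each covariate. Since $\prod_j(1+e^{-t_j})\ge1+e^{-\sum_jt_j}$, any weight of the form \eqref{opt} satisfies
\begin{equation}\label{bdd}
w\le\max\{1,e^{\sum_jb_j-\alpha_0}\},
\end{equation}
however small the propensity score becomes. By Theorem 1 it excludes instruments for every choice of the $b_j$, and also when covariates are dependent within the two blocks.
\end{remark}

We next determine the size of $V^*$.

\begin{theorem}
Let Assumption 1 hold with $\alpha_0=0$. Let the covariates be independent with mean $0$ and variance $1$. Put $\sigma=\|\alpha\|$ and $\rho=\sum_j|\alpha_j|^3$.
\begin{itemize}
\item[1.] Suppose $\E e^{3|X_j|}\le K$ and $|\alpha_j|\le1$ for all $j$, and $\sigma\ge1$. There is a constant $C$, depending only on $K$, such that $|\log\{V(1/p)-1\}-\sigma^2/2|\le C\rho$ and
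\[
-C\rho\ \le\ \log V^*-\frac{\sigma^2}{16}-\log\frac4{3^{3/4}}\ \le\ C\rho+\frac1{3\sigma^2}.
\]
The weight $w_\theta$ with $\theta=\frac14+\frac{\log3}{2\sigma^2}$ satisfies the upper bound. In particular, if $\sigma\to\infty$ and $\rho\to0$, then
\[
V(1/p)\sim e^{\sigma^2/2},\qquad V^*\sim\frac4{3^{3/4}}\,e^{\sigma^2/16}.
\]
\item[2.] If the covariates are symmetric, then $V^*\le2^k$ for every $\alpha$. If they are standard normal and $\alpha_1=\dots=\alpha_k\to\infty$, then $V^*\to2^k$.
\end{itemize}
\end{theorem}

\begin{remark}
With many weak treatment predictors, the necessary inflation has the order of the eighth root of what PACS pays. With a fixed number of predictors it is bounded, whatever their strength.

Part 1 extends to independent groups of covariates with arbitrary dependence inside each group. A product over covariates is also a product over groups. The same proof therefore applies when $\alpha_jX_j$ is read as the contribution of group $j$ to $L$, and $|\alpha_j|$ as its standard deviation.
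\end{remark}

\subsection{Selection Consistency with Strong Instruments}

\noindent We now estimate the weights. Let $(\hat\alpha_0,\hat\alpha)$ be the logistic maximum likelihood estimator from the same sample. In \eqref{wls} and \eqref{lasso} use
\begin{equation}\label{est}
\hat w(x)=\frac{\prod_{j=1}^d\psi(\hat\alpha_jx_j+\hat b_j)}{\psi(\hat\alpha_0+\hat\alpha^\top x)}.
\end{equation}
Here $\hat b$ may be a constant or any statistic converging in probability to some $b\in\mathbb R^d$. We allow the instruments to become stronger as $n$ grows.

\begin{assumption}
The law of $(\X,Y^T,Y^C)$ and the parameters $\alpha_0,\alpha_\A$ are fixed. The slopes $\alpha_{\A^c}$ may depend on $n$, with $\sigma_n=\|\alpha\|=o(n^{1/6})$. The vector $\X$ has a density that is bounded away from zero near the origin. The variables $\|\X\|^3$, $(1+\|\X\|)^2Y^T$ and $(1+\|\X\|)^2Y^C$ are square integrable.
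\end{assumption}

Let $\beta^b_\A$ be the slope of the linear projection of $m$ on $(1,\X_\A)$ when the law of $\X_\A$ is tilted by $\prod_{j\in\A}\psi(\alpha_jx_j+b_j)$. This vector does not involve the instruments.

\begin{condition}[Tilted Linear Association]
Every entry of $\beta^b_\A$ is nonzero.
\end{condition}

\begin{remark}
If $m$ is linear, $\beta_\A^b$ is its slope for every $b$. In general, take $b=(s,\dots,s)$. Then $\beta_\A^b$ is real analytic in $s$, because $\psi$ is holomorphic and bounded by $1$ on $|\mathrm{Im}\,z|<\pi/2$. As $s\to\infty$ it tends to the untilted slope. So the linear association condition of \cite{ZJ}, which says that the untilted slope has no zero entry, implies Condition 1 for all $s$ outside a discrete set.
\end{remark}

\begin{theorem}
Let Assumptions 1--3 hold and use the weight \eqref{est}.
\begin{itemize}
\item[1.] $\tilde\beta_{\A^c}=O_p(n^{-1/2})$, and $\tilde\beta_\A\to\beta^b_\A$ in probability.
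\item[2.] If Condition 1 holds, $\gamma>0$, $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$, then
\[
\mathrm P\big(\{j:\hat\beta_j\ne0\}=\A\big)\to1.
\]
\end{itemize}
If the control arm satisfies the corresponding condition as well, the covariates kept in both arms are exactly those in $\A$, with probability tending to one.
\end{theorem}

These tuning conditions are the ones under which Zhou and Jia prove consistency for fixed $\alpha$. With their weights, consistency is lost at a much lower instrument strength, even in a linear Gaussian model.

\begin{theorem}
Let Assumption 1 hold with $\alpha_0=0$ and $\X\sim\mathcal N(0,I_d)$. Let $Y^T=\X^\top\beta^T+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ is independent of $(\X,D)$. Suppose $\sigma_n^2/\log n\to\infty$ and $\sigma_n=n^{o(1)}$, and use the weight $1/\hat p$.
\begin{itemize}
\item[1.] $\mathrm P(|\tilde\beta_j-\beta^T_j|\le n^{-\kappa})\to0$ for every $j$ and every $\kappa>0$.
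\item[2.] $\mathrm P(\hat\beta_j\ne0\text{ for all }j)\to1$ for every $\gamma>0$ and every $\lambda_n=O(\sqrt n)$.
\end{itemize}
If $Y^C$ follows a model of the same form, PACS selects every covariate with probability tending to one.
\end{theorem}

\section{Numerical Comparison}

\noindent The simulations in \cite{ZJ} use standard normal covariates, $\alpha_0=0$, and outcomes that are linear in each arm with unit noise variance. For these designs we can compare weights exactly, taking the propensity score as known. Under $w_\theta$ we have $Q=\mathcal N(\theta\alpha,I_d)$, so $\tilde\beta_j$ has influence function $Dw_\theta(\X)\,(X_j-\theta\alpha_j)\epsilon/\E e^{\theta L}$. Its variance is
\[
e^{\theta^2\sigma^2}\Big[1+\theta^2\alpha_j^2+e^{(1/2-2\theta)\sigma^2}\{1+(1-\theta)^2\alpha_j^2\}\Big].
\]
The outer factor is the cost of shifting the population. The inner exponential is the cost of representing units that are rarely treated, and it stops growing with $\sigma$ at $\theta=1/4$.

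The first two rows of Table 1 are the designs of \cite{ZJ}, with two confounders and four instruments. The third doubles the instrument slopes. For reference, no weight of any kind has $V$ below $1/\mathrm P(D=1)=2$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
\multicolumn{2}{|c|}{Slopes $\alpha_j$}& &\multicolumn{2}{c|}{Spurious covariate}&\multicolumn{2}{c|}{Instrument}\\
Confounders&Instruments&$\sigma^2$&PACS&$w_{1/4}$&PACS&$w_{1/4}$\\
\hline
$0.4$&$1$&$4.32$&$9.7$&$2.6$&$18.3$&$3.4$\\
$1$&$1$&$6$&$21.1$&$2.9$&$41.2$&$3.8$\\
$1$&$2$&$18$&$8104$&$6.2$&$40516$&$13.9$\\
\hline
\end{tabular}

\medskip
Table 1. Asymptotic variance of $\sqrt n\tilde\beta_j$, computed from the formula above.
\end{center}

\section{Discussion}

\noindent Inverse probability weighting is one member of an exactly described class of weights that exclude instruments, and it can be exponentially worse than the best member. The new weights are meant for the selection step only. They leave the causal estimand, and the estimator used after selection, unchanged.

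The results have three limits. First, Theorems 2 and 3 optimize effective sample size, under independence of covariates or of groups. For a particular nonlinear outcome, tilting also changes the signal and the residual variance, so we do not claim optimal power against every outcome model. Second, the lower bounds concern weights that tolerate small changes in the covariate law. If $\X$ is known to be exactly normal, then $h=e^{\theta L-sL^2}$ with $s>0$ also works, because $Q$ stays normal and has linear conditional means. Theorem 1 shows that an arbitrarily small perturbation of one marginal destroys this. Third, Theorem 4 keeps $d$ fixed and still needs a linear association condition.

\section{Appendix}

\noindent Write $\bar\X=(1,\X^\top)^\top$. The letters $c,C$ denote positive constants unless stated otherwise, and ``w.h.p.''\ means with probability tending to one.

\begin{proof}[Proof of Theorem 1]
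\emph{Part 1.} The density of $Q$ is a function of $\X_\A$ times a function of $\X_{\A^c}$, so the blocks remain independent under $Q$. Hence $\Cov_Q(\X,\X)$ is block diagonal and $\Cov_Q(\X_{\A^c},m)=0$, which gives $\beta_{\A^c}(w)=0$. Note also that $\beta_\A(w)$ is the projection slope of $m$ under the law of $\X_\A$ tilted by $\prod_{j\in\A}h_j$.

\emph{Part 2.} Fix $j$ and a threshold $c\in\mathbb R$, and let $U=\X_{-j}$. Let $Q$ be the weighted version of $P$. It has a Lebesgue density. The weighted version of $P_{j,c,\epsilon}$ is $Q_\epsilon\propto(1+\epsilon\mathbf 1\{x_j>c\})Q$. Let $\ell_\epsilon(U)$ be the linear projection of $X_j$ on $(1,U)$ under $Q_\epsilon$. By partial regression,
\[
\beta_j(w)=\frac{\E_{Q_\epsilon}[\{X_j-\ell_\epsilon(U)\}m(U)]}{\E_{Q_\epsilon}[\{X_j-\ell_\epsilon(U)\}^2]}.
\]
This vanishes for all bounded $m$, so $\E_{Q_\epsilon}[X_j\mid U]=\ell_\epsilon(U)$ for $0\le\epsilon<\epsilon_0$. Define
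\[
r_c(U)=Q(X_j>c\mid U),\qquad q_c(U)=\Cov_Q(X_j,\mathbf 1\{X_j>c\}\mid U).
\]
Then $q_c>0$ exactly where $0<r_c<1$. Bayes' formula gives $\ell_\epsilon=\ell_0+\epsilon q_c/(1+\epsilon r_c)$. Fix $0<\epsilon<\epsilon_0/3$. It follows that there are affine functions $a_1,a_2,a_3$ such that, $Q$-almost surely,
\[
a_i(U)=\frac{q_c(U)}{1+i\epsilon r_c(U)},\qquad i=1,2,3.
\]

Suppose that $Q(0<r_c<1)>0$. Then no $a_i$ is the zero function. Each is therefore nonzero Lebesgue-almost everywhere, and $q_c>0$ almost surely. The display gives $2/a_2=1/a_1+1/a_3$, that is,
\[
2a_1a_3=a_2(a_1+a_3).
\]
This holds on a set of positive Lebesgue measure, so it is an identity of polynomials. If $a_2$ is not constant, it is irreducible and divides $a_1$ or $a_3$. If $a_2$ is constant, then $a_1a_3$ has degree at most one, so $a_1$ or $a_3$ is constant. In both cases one of $a_1/a_2$ and $a_3/a_2$ is constant. Each of these ratios is strictly monotone in $r_c$. Hence $r_c$ is almost surely a constant in $(0,1)$.

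Thus, for each rational $c$, either $r_c$ is a constant in $(0,1)$ or $r_c\in\{0,1\}$ almost surely. The conditional law of $X_j$ is continuous, so the first case occurs for some rational $c_0$. In the second case, monotonicity in $c$ forces $r_c=1$ if $c<c_0$ and $r_c=0$ if $c>c_0$. So $r_c$ is constant for every rational $c$, and $X_j\perp\X_{-j}$ under $Q$. This holds for every $j$. Therefore $Q$ is the product of its marginals, and $h$ is proportional to $\prod_jdQ_j/dP_j$.

\emph{Part 3.} Each $w_\theta$ is a product weight. Conversely, write $h(x)=G(\alpha^\top x)$ with $G$ locally bounded, and assume $\alpha_1\alpha_2\neq0$. The variables $\alpha_1X_1$ and $\sum_{j\ge2}\alpha_jX_j$ are independent with positive densities under $P$. By Part 2 they are also independent under $Q$. Hence $G(s+t)=f(s)g(t)$ for almost every $(s,t)$. Since $G$ is not almost everywhere zero, $f$ and $g$ are essentially locally bounded.

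Convolve both variables with a nonnegative, compactly supported mollifier $\phi$. The continuous nonzero function $G_\phi=G*\phi*\phi$ satisfies $G_\phi(s+t)=(f*\phi)(s)\,(g*\phi)(t)$. Hence $G_\phi(s+t)G_\phi(0)=G_\phi(s)G_\phi(t)$, so $G_\phi$ is positive and $\log G_\phi$ is affine. As the mollifier shrinks, $G_\phi\to G$ almost everywhere. Convergence at two points where $G>0$ forces the affine functions to converge. So $G(t)$ is almost everywhere a multiple of $e^{\theta t}$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
We optimize one factor at a time, as is usual when fitting factorized distributions (Minka, 2005)\cite{Minka}. Normalize $\E h_j=1$, and put $Z_j=\alpha_jX_j$, $A_j=\E h_j^2$ and $B_j=\E[h_j^2e^{-Z_j}]$. By independence,
\[
V=\prod_jA_j+e^{-\alpha_0}\prod_jB_j.
\]
We always have $A_j\ge1$, with equality only for constant $h_j$. For $j>k$ we have $A_j=B_j$, so these factors must be constant at an optimum, and we discard them. For every $b$, the Cauchy--Schwarz inequality gives
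\begin{equation}\label{cs}
A_j+e^{-b}B_j=\E\frac{h_j^2}{\psi(Z_j+b)}\ge\frac1{M_j(b)},
\end{equation}
with equality exactly when $h_j=\psi(Z_j+b)/M_j(b)$ almost surely. Since $\psi'=\psi(1-\psi)$, this choice has
\begin{equation}\label{ab}
A_j=\frac{M_j(b)-M_j'(b)}{M_j(b)^2},\qquad e^{-b}B_j=\frac{M_j'(b)}{M_j(b)^2}.
\end{equation}
In particular $V^*<\infty$.

\emph{Part 1.} Along a minimizing sequence each $A_j\le V$ is bounded, so along a subsequence each $h_j$ converges weakly in $L^2$. The limits are nonnegative with mean one, so their values of $A_j$ and $B_j$ are positive. The functionals $A_j,B_j$ are convex and, by Fatou's lemma, lower semicontinuous. They are therefore weakly lower semicontinuous, and the limit is a minimizer.

At any minimizer, define $b_j$ by $e^{-b_j}=e^{-\alpha_0}\prod_{l\ne j}B_l/A_l$. As a function of $h_j$ alone, $V$ is a positive multiple of $A_j+e^{-b_j}B_j$. The equality case of \eqref{cs} then gives \eqref{opt}. Define $\theta\in(0,1)$ by
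\begin{equation}\label{th}
\frac\theta{1-\theta}=e^{-\alpha_0}\prod_j\frac{B_j}{A_j}.
\end{equation}
Then $e^{-b_j}B_j/A_j=\theta/(1-\theta)$ for each $j$. By \eqref{ab} this means $M_j'(b_j)=\theta M_j(b_j)$. Multiplying over $j$ and using \eqref{th} gives the last equation in \eqref{sys}. Finally, $A_j=(1-\theta)/M_j(b_j)$, so
\begin{equation}\label{val}
V=\frac{\prod_jA_j}{1-\theta}=\frac{(1-\theta)^{k-1}}{\prod_jM_j(b_j)}.
\end{equation}

\emph{Part 2.} Take a product weight with $V<\infty$. For $x,y>0$, the weighted AM--GM inequality says that $x+y\ge e^{H(\theta)}x^{1-\theta}y^\theta$, with equality exactly when $y/x=\theta/(1-\theta)$. Therefore
\begin{equation}\label{am}
\log V\ge H(\theta)-\theta\alpha_0+\sum_j\{(1-\theta)\log A_j+\theta\log B_j\}.
\end{equation}
For each $j$, choose $b$ with $e^{-b}B_j/A_j=\theta/(1-\theta)$. The equality case of AM--GM and \eqref{cs} give
\[
(1-\theta)\log A_j+\theta\log B_j=\log(A_j+e^{-b}B_j)-H(\theta)+\theta b\ge\theta b-\log M_j(b)-H(\theta).
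\]
Summing over $j$ yields $\log V\ge\Gamma(\theta)$.

\emph{Part 3.} Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973)\cite{Prek}, so each $M_j$ is log-concave. Let $(\theta,b)$ be any solution of \eqref{sys}. By \eqref{ab}, its weight satisfies \eqref{th} and \eqref{val}. By convexity, $b_j$ attains the infimum in $\Gamma(\theta)$. Substituting the value of $\sum_jb_j$ gives
\[
\Gamma(\theta)=(k-1)\log(1-\theta)-\sum_j\log M_j(b_j)=\log V.
\]
By Part 2 this weight is optimal, and $\log V^*=\max\Gamma$.

The weight of a second solution $(\theta',b')$ is also optimal, so it gives equality in \eqref{am} at $\theta$. By \eqref{th} this forces $\theta'=\theta$. The function $M_j'/M_j$ is analytic and nonincreasing. It is not identically $\theta$, because $M_j$ is bounded. It is therefore strictly decreasing, and $b'=b$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
\emph{Part 1.} On $|s|\le2$, the third derivative of $\log\E e^{sX_j}$ is bounded in terms of $K$. Indeed $\E e^{sX_j}\ge1$, and $\E[|X_j|^re^{2|X_j|}]\le C$ for $r\le3$. Hence $\log\E e^{tL}=t^2\sigma^2/2+O(\rho)$ for $|t|\le2$. This proves the claim about $V(1/p)=1+\E e^{-L}$. For $0\le\theta\le1$ it also gives
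\[
V(w_\theta)=\frac{\E e^{2\theta L}+\E e^{(2\theta-1)L}}{(\E e^{\theta L})^2}=e^{\theta^2\sigma^2+O(\rho)}\big(1+e^{(1/2-2\theta)\sigma^2}\big).
\]
The stated $\theta$ is below $1$ because $\sigma\ge1$. It makes the last factor equal to $4/3$, and
\[
\theta^2\sigma^2=\frac{\sigma^2}{16}+\frac{\log3}4+\frac{(\log3)^2}{4\sigma^2}.
\]
The upper bound follows, since $(\log 3)^2/4<1/3$.

For the lower bound we estimate $\Gamma(1/4)$. Put $F(b)=e^{-b/4}\psi(b)$ and $F_2(b)=e^{-b/4}\psi''(b)$. We have $|\psi'''(t)|\le\psi(t)\le e^{t/4}$ and $\E Z_j=0$. Taylor's theorem therefore gives, for all $b$,
\[
e^{-b/4}M_j(b)\le F(b)+\tfrac12\alpha_j^2F_2(b)+\tfrac16\E[|Z_j|^3e^{|Z_j|/4}].
\]
The last term is at most $C|\alpha_j|^3$. The function $F$ vanishes at $\pm\infty$ and has a unique, nondegenerate maximum at $b_*=\log3$, where
\[
F(b_*)=3^{3/4}/4=e^{-H(1/4)},\qquad F_2(b_*)=-F(b_*)/8.
\]
The function $F_2$ is bounded and Lipschitz. With $\delta=\min(|b-b_*|,1)$ we thus have $F(b)\le F(b_*)-c\delta^2$ and $F_2(b)\le F_2(b_*)+C\delta$. Also $C\alpha_j^2\delta-c\delta^2\le C'\alpha_j^4\le C'|\alpha_j|^3$. It follows that
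\[
\sup_be^{-b/4}M_j(b)\le e^{-H(1/4)}\big(1-\alpha_j^2/16+C|\alpha_j|^3\big).
\]
Using $\log(1+y)\le y$ and summing, we get $\Gamma(1/4)\ge H(1/4)+\sigma^2/16-C\rho$. Now apply Part 2 of Theorem 2.

\emph{Part 2.} Take $b_j=0$ in \eqref{opt}. Then $w\le1$ by \eqref{bdd}, and $\E[Dw]=2^{-k}$ by symmetry. So $V\le1/\E[Dw]=2^k$.

Now let the covariates be normal and $\alpha_1=\dots=\alpha_k=a\ge1$. Put $\theta=\sqrt{2/\pi}/a$, and let $\xi$ be a standard logistic variable. The normal distribution function $\Phi$ is log-concave, so $\Phi(y)\le\frac12e^{\sqrt{2/\pi}\,y}$. Therefore
\[
M_j(b)=\E\,\Phi\{(b-\xi)/a\}\le\tfrac12e^{\theta b}\,\E e^{-\theta\xi}.
\]
This gives $\Gamma(\theta)\ge k\log2-(k-1)H(\theta)-k\log\E e^{-\theta\xi}$, which tends to $k\log2$ as $a\to\infty$.
\end{proof}

The last two theorems need a bound on the logistic fit when the slopes diverge.

\begin{lemma}
Let Assumption 1 hold with $\alpha_0$ fixed and $\sigma_n=o(n^{1/6})$, and let $\X$ be as in Assumption 3. The maximum likelihood estimator exists w.h.p. Its error $\delta\in\mathbb R^{d+1}$ satisfies
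\[
\|\delta\|=o_p(1),\qquad\max_i|\delta^\top\bar\X_i|=o_p(1),\qquad\|\hat p-p\|_2=O_p(n^{-1/2}),
\]
where $\|\cdot\|_2$ is the $L^2$ norm under the law of $\X$.
\end{lemma}

\begin{proof}
Let $J=\E[p(1-p)\bar\X\bar\X^\top]$. For a small fixed $r$, take the box centred at the origin with half-width $\min(r,1/\sigma_n)$ along $\alpha$ and $r$ in the orthogonal directions. On this box, both $p(1-p)$ and the density of $\X$ are bounded below. Integrating over it gives $\lambda_{\min}(J)\ge c(1+\sigma_n)^{-3}$, so $\sqrt n\,\lambda_{\min}(J)\to\infty$. The sample version of $J$ differs from $J$ by $O_p(n^{-1/2})$, so it dominates $J/2$ w.h.p.

Fix $R$. On the ellipsoid $u^\top Ju\le R^2/n$ we have $\|u\|=o(n^{-1/4})$. Since $\max_i\|\bar\X_i\|=O_p(n^{1/6})$, we get $\max_i|u^\top\bar\X_i|=o_p(1)$ uniformly there. Because $|(\log\psi')'|\le1$, the negative Hessian of the average log-likelihood dominates $J/4$ at all such displacements $u$, w.h.p.

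The average score $s$ at the true parameter has $\E[s^\top J^{-1}s]=(d+1)/n$. On the boundary of the ellipsoid, the increase in average log-likelihood is at most
\[
(s^\top J^{-1}s)^{1/2}R/\sqrt n-R^2/(8n).
\]
This is negative with probability at least $1-64(d+1)/R^2$. Concavity now gives existence and $\delta^\top J\delta=O_p(1/n)$. Hence $\|\delta\|=o_p(n^{-1/4})$, and the first two claims follow.

Finally, $|\hat p-p|\le e\,p(1-p)|\delta^\top\bar x|$ where $|\delta^\top\bar x|\le1$, and $|\hat p-p|\le|\delta^\top\bar x|^2$ elsewhere. Thus
\[
\|\hat p-p\|_2^2\le e^2\delta^\top J\delta+\|\delta\|^4\,\E\|\bar\X\|^4=O_p(1/n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 4]
\emph{Part 1.} Let $t=(a_0,a,b')$ range over the unit ball around $(\alpha_0,\alpha,b)$. This ball contains $\hat t=(\hat\alpha_0,\hat\alpha,\hat b)$ w.h.p. Put
\[
h_t(x)=\prod_j\psi(a_jx_j+b'_j),\qquad p_t(x)=\psi(a_0+a^\top x),\qquad w_t=h_t/p_t.
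\]
By \eqref{bdd}, $w_t\le C$ uniformly in $t$ and $n$. Also $\|\nabla_t\log w_t(x)\|\le C\|\bar x\|$.

We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35)\cite{vdV}. Suppose functions $f_t$, indexed by a unit ball in $\mathbb R^q$, satisfy $|f_t|\le F$ and $|f_t-f_s|\le F\|t-s\|$. Then the expected supremum over $t$ of the absolute difference between their sample and population means is at most $C_q(\E F^2/n)^{1/2}$.

Apply this to $f_t=Dw_t\zeta$, where $\zeta$ is any entry of $\bar\X\bar\X^\top$ or $\bar\X Y^T$, with $F=C\|\bar\X\||\zeta|$. By unconfoundedness,
\[
\E[Dw_t\zeta]=\E[h_t\zeta]+\E[w_t(p-p_t)\zeta].
\]
The last term is at most $C\|p-p_t\|_2$ in absolute value, because $w_t$ is bounded. Write $G(t)=\E[h_t\bar\X\bar\X^\top]$ and $g(t)=\E[h_t\bar\X Y^T]$. Lemma 1 now gives
\[
\hat G:=\frac1n\sum_iD_i\hat w(\X_i)\bar\X_i\bar\X_i^\top=G(\hat t)+O_p(n^{-1/2}),\qquad
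\frac1n\sum_iD_i\hat w(\X_i)\bar\X_iY_i=g(\hat t)+O_p(n^{-1/2}).
\]
Both $G(t)$ and $g(t)$ are bounded, since $h_t\le1$. Moreover, $h_t\ge c$ on an orthant where all $a_jx_j\ge0$. There are finitely many orthants, and the density of $\X$ is bounded below near the origin. So $G(t)\succeq cI$ uniformly in $t$ and $n$, and
\[
(\tilde\eta,\tilde\beta^\top)^\top=G(\hat t)^{-1}g(\hat t)+O_p(n^{-1/2}).
\]
Every $h_t$ is a product. By Part 1 of Theorem 1 and its proof, the $\A^c$ entries of $G(t)^{-1}g(t)$ are exactly zero. The $\A$ entries are a continuous function of $(a_\A,b'_\A)$ that does not depend on $n$. This proves Part 1.

\emph{Part 2.} We adapt the argument of \cite{Zou}. After minimizing over $\eta$, the objective in \eqref{lasso} is, up to a constant,
\[
n(\beta-\tilde\beta)^\top S(\beta-\tilde\beta)+\lambda_n\sum_j|\tilde\beta_j|^{-\gamma}|\beta_j|.
\]
Here $S$ is a Schur complement of $\hat G$, so its eigenvalues lie in $[c,C]$ w.h.p. Let $\beta^\circ$ be the minimizer subject to $\beta_{\A^c}=0$. For $j\in\A$, its optimality conditions and Condition 1 give
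\[
|[S(\beta^\circ-\tilde\beta)]_j|\le\lambda_n|\tilde\beta_j|^{-\gamma}/(2n)=o_p(n^{-1/2}).
\]
Together with $\tilde\beta_{\A^c}=O_p(n^{-1/2})$, this yields $\beta^\circ-\tilde\beta=O_p(n^{-1/2})$. For $j\notin\A$, the $j$th derivative of the quadratic term at $\beta^\circ$ is therefore $O_p(\sqrt n)$. On the other hand,
\[
\lambda_n|\tilde\beta_j|^{-\gamma}/\sqrt n=\lambda_nn^{(\gamma-1)/2}|\sqrt n\tilde\beta_j|^{-\gamma}\to\infty
\]
in probability. So w.h.p.\ $\beta^\circ$ satisfies all the optimality conditions and equals $\hat\beta$. Its $\A$ entries converge to the nonzero entries of $\beta^b_\A$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
Let $\hat w_i=1/\hat p(\X_i)$ and $\hat G=n^{-1}\sum_iD_i\hat w_i\bar\X_i\bar\X_i^\top$. By Lemma 1 and $|(\log\psi)'|\le1$, w.h.p.\ we have $\hat w_ip(\X_i)\in[1/2,2]$ for all $i$. Since $\E[D\|\bar\X\|^2/p]=d+1$, Markov's inequality gives $\|\hat G\|=O_p(1)$. Since $\hat w_i\ge1$, and $p\ge1/2$ on a half-space through the origin, we also have
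\[
\hat G\succeq\frac1n\sum_iD_i\bar\X_i\bar\X_i^\top\succeq cI\quad\text{w.h.p.}
\]
Given all the $(\X_i,D_i)$, the variable $\tilde\beta_j$ is normal with variance
\[
v=n^{-2}\sum_iD_i\hat w_i^2(u^\top\bar\X_i)^2,\qquad u=\hat G^{-1}e_j,\qquad\|u\|\ge1/\|\hat G\|,
\]
where $e_j$ is the coordinate vector of $X_j$. We bound $v$ from below using a few heavily weighted units.

Fix $\kappa\in(0,1)$ and put $t=(1-\kappa/2)\log n$. Let $N=\{i:D_i=1,\ -t-1\le L_i\le-t\}$. The assumptions on $\sigma_n$ give
\[
\mathrm P(i\in N)\ge c\,\sigma_n^{-1}\exp\{-t-(t+1)^2/(2\sigma_n^2)\}=n^{-1+\kappa/2-o(1)}.
\]
So $|N|\ge d+1$ w.h.p. Rotate the coordinates so that $\X_i=(L_i/\sigma_n,W_i)$. Given $N$, the covariates of its first $d+1$ members are independent, and each $W_i$ is standard normal and independent of $L_i$. The log-density of $L_i+t$ on $[-1,0]$ has derivative at most $1+(t+1)/\sigma_n^2$ in absolute value, so this density is bounded uniformly in $n$.

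The square matrix with rows $(1,L_i/\sigma_n,W_i)$ has determinant $\Delta/\sigma_n$, where $\Delta$ is the determinant with rows $(1,L_i+t,W_i)$. The variables $(L_i+t,W_i)$ have a uniformly bounded joint density relative to a fixed product of uniform and normal laws. Under that fixed law $\Delta\ne0$ almost surely, so $1/\Delta=O_p(1)$. The entries of the matrix are $O_p(\log n)$. Its smallest singular value is at least its absolute determinant divided by the $d$th power of its norm, and hence at least $n^{-\kappa/8}$ w.h.p. Since $\hat w_i\ge e^t/2$ on $N$, we obtain, w.h.p.,
\[
\sqrt v\ge\frac{n^{-\kappa/2-\kappa/8}}{2\|\hat G\|}\ge n^{-3\kappa/4}.
\]
Therefore $\mathrm P(|\tilde\beta_j-z|\le n^{-\kappa})\to0$ for every fixed $z$. Taking $z=\beta_j^T$ proves Part 1 for $\kappa<1$, and hence for all $\kappa>0$.

For Part 2, take $z=0$ and $\kappa<1/(2+2\gamma)$. Then w.h.p.\ $|\tilde\beta_j|>n^{-\kappa}$ for all $j$. The optimality conditions of \eqref{lasso} and $\hat G\succeq cI$ give
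\[
\|\hat\beta-\tilde\beta\|\le C\lambda_nn^{\kappa\gamma-1}=O(n^{\kappa\gamma-1/2})=o(n^{-\kappa}).
\]
So w.h.p.\ no entry of $\hat\beta$ is zero.
\end{proof}

\end{document}
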